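# Simplicity Bias Sets the Sample Complexity of Linear Attention, and Upsampling Lowers It

Claude

*Autonomous unpublished manuscript*

## Abstract

Does learning features at more even times improve generalization, and can repeating training examples bring this about? We answer both questions for multi-head linear self-attention trained on finitely many in-context regression prompts. We analyze gradient flow from small random initialization, without an ansatz, in a long-context, high-dimensional limit. Heads learn features one at a time, but the first head to become active also starts a slow instability. At an explicit deadline the active heads memorize the training set, and the remaining features are lost. This yields the exact test loss of the best checkpoint and a sharp sample-size threshold for every later feature. The threshold scales as the square of that feature's delay behind the first. We then prove that upsampling prompts selected by a one-head proxy lowers these thresholds. The saving can be polynomial in the imbalance between features, and it uses no new data.

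## 1 Introduction

Gradient methods tend to learn prominent features well before the others. Gangavarapu et al. (2026) argue that this simplicity bias (SB) harms generalization, and that the data distribution can correct it. They measure SB by how uneven the feature learning times are. Under an ansatz for linear attention, they show that sharpness-aware minimization (SAM) makes these times more even. They also find that upsampling examples which a small proxy learns late improves several language models.

Their theory concerns the population loss, where there is no gap between training and testing. It therefore leaves two questions open. *Why should the timing of feature learning affect the test loss? Can repeating examples make a model learn a feature that it would otherwise miss?*

In this work, we answer both in their architecture, trained on $P$ prompts. While the model waits for its next feature, its active heads slowly absorb directions specific to individual training prompts. A conservation law turns this drift into growth of the heads, which in turn speeds up the drift. After a time of order $\sqrt P$, the training loss collapses and the remaining heads stop receiving gradient. We prove three results.

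1. **A deadline for feature learning (Theorem 4.2).** We determine when each feature is learned, when memorization occurs, and the test loss of the best checkpoint.
2. **SB determines sample complexity (Theorem 4.3).** If feature $m$ is due at time $t_m$, it is learned precisely above a threshold $P_m\asymp(t_m-t_1)^2$.
3. **Upsampling lowers the threshold (Theorem 5.1).** With isotropic tasks and one feature of large variance $\lambda_1$, the rescaled sample size needed to learn every feature falls from order $\lambda_1^{4/3}$ to $O(\lambda_1^{2/3})$. When hard tasks have frequency $\pi$, it falls from order $\pi^{-2}$ to $O(\pi^{-1})$.

## 2 Related work

**Dynamics of Linear Attention.** Zhang et al. (2025) describe the fixed points of this model and use an ansatz to derive its stagewise population dynamics. Our definition of learning times follows the division into dormant and active units in the alternating gradient flows of Kunin et al. (2025), who prove convergence to their description for diagonal networks. Kumar and Haupt (2025) study alignment near the origin in deep homogeneous networks. Our proof also borrows two ideas: slow motion along a manifold of minimizers (Katzenberger, 1991; Li et al., 2022), and the use of homogeneity to relate loss and norm (Lyu and Li, 2020).

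We justify the stagewise picture on a finite sample and show how it ends.

**Simplicity Bias and Reweighting.** Li et al. (2019) show that learning order can affect generalization. Cao et al. (2022) and Shen et al. (2022) analyze competition between features and noise in convolutional networks. The latter show that augmentation can rescue rare features, which is the closest precedent for our conclusion. Nguyen et al. (2024) and Zhao and Thrampoulidis (2026) show that reweighting evens out early learning. In overparameterized linear regression, by contrast, every reweighting that fits the data gives the same predictor (Zhai et al., 2023).

In our setting, memorization is triggered by learning the first feature. This is why the *spread* of learning times controls generalization, and it lets us obtain exact thresholds.

## 3 Preliminaries

**Data Model.** A prompt consists of $N$ labeled covariates and a query $x_q$. All covariates are drawn from $\mathcal N(0,\Sigma)$, where
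$$\Sigma=\operatorname{diag}\Big(\Lambda,\ \tfrac{\nu^2}{d-r}I_{d-r}\Big),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\succ0,\qquad \nu>0 .$$
We call the first $r$ coordinates *features* and the others *nuisance directions*. Labels are inner products with a task vector $(w,w')$, drawn afresh for each prompt. Here $w'\sim\mathcal N(0,I_{d-r})$ is independent of $w\in\mathbb R^r$. The law of $w$ has a density and finite moments, and is invariant under sign changes of coordinates. Gangavarapu et al. use $w\sim\mathcal N(0,I_r)$.

**Multi-Head Linear Self-attention.** With $H$ rank-one heads, the prediction is (Zhang et al., 2025)
$$\hat y=\sum_{h=1}^H v_h\,(k_h^\top\hat\beta)(q_h^\top x_q),\qquad \hat\beta=\frac1N\sum_{n=1}^N y_nx_n .$$
We train all values, keys and queries by gradient flow on
$$L=\tfrac12\hat{\mathbb E}\big[\omega\,(y-\hat y)^2\big].$$
Here $\hat{\mathbb E}$ averages over $P$ independent prompts, and prompt $p$ has a fixed weight $\omega_p$.

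The values and the feature coordinates start at $\varepsilon\bar\theta$. The nuisance coordinates start as independent $\mathcal N(0,\varepsilon^2)$ variables. A standard Gaussian $\bar\theta$ gives the usual random initialization.

**Long Contexts in High Dimension.** From now on $k_h,q_h,x\in\mathbb R^r$ denote feature coordinates. Put
$$\theta_h=(v_h,k_h,q_h),\qquad M=\sum_hv_hk_hq_h^\top,\qquad \beta=\Lambda w,\qquad \sigma=\nu/\sqrt P .$$
We use $|\cdot|$ for Euclidean and Frobenius norms. For $u\in\mathbb R^P$, we write $\|u\|^2=\hat{\mathbb E}[u^2]$.

**Lemma 3.1 (Limit model).** *Fix $P$ and let $N,d\to\infty$. On bounded time intervals, training converges in law to gradient flow for*
$$\hat y=\sum_hv_h(k_h^\top\beta)(q_h^\top x+\sigma u_h),\qquad y=w^\top x+\nu g .$$
*Here $u_h\in\mathbb R^P$ has one entry per prompt and $u_h(0)=\varepsilon\sqrt P\,\zeta_h$. All entries of $g$ and $\zeta_h$ are independent standard Gaussians. With $\rho=y-\hat y$, the flow is*
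$$\dot v_h=k_h^\top(Gq_h+\sigma\xi_h),\quad \dot k_h=v_h(Gq_h+\sigma\xi_h),\quad \dot q_h=v_hG^\top k_h,\quad \dot u_h=\sigma v_h\,\omega\rho\,k_h^\top\beta, \tag{1}$$
*where $G=\hat{\mathbb E}[\omega\rho\beta x^\top]$ and $\xi_h=\hat{\mathbb E}[\omega\rho u_h\beta]$. The mean squared error on a fresh, unweighted prompt is*
$$\mathcal R=\nu^2+\big|\bar S^{1/2}(I-\Lambda M)\Lambda^{1/2}\big|^2+\varepsilon^2\nu^2\sum_hv_h^2\,\mathbb E(k_h^\top\beta)^2, \tag{2}$$
*where $\bar S=\operatorname{diag}(\bar s_i)$ and $\bar s_i=\mathbb Ew_i^2$.*

We work in this limit throughout. We then let $P\to\infty$ and $\varepsilon\to0$, fixing the *rescaled sample size*
$$\alpha=P\varepsilon^2/\nu^2,\qquad\text{so that}\qquad \sigma=\varepsilon/\sqrt\alpha .$$
In this regime, feature learning and memorization take comparable times.

**Upsampling.** The weights may be computed from the training sample itself.

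**Assumption 3.2.** The weights $\omega_p$ are positive and uniformly bounded, and $\hat{\mathbb E}|\omega_p-\omega(w_p)|\to0$ in probability. The function $\omega$ is positive, bounded, even in each coordinate, and has mean one.

Put $s_i=\mathbb E[\omega w_i^2]$. Feature $i$ has *speed* $\gamma_i=s_i\lambda_i^2$ and accounts for $s_i\lambda_i$ of the weighted squared error.

**Assumption 3.3 (Common order).** The sequences $(\gamma_i)$, $(s_i\lambda_i)$ and $(\bar s_i\lambda_i)$ are strictly decreasing.

For isotropic tasks without upsampling, this says only that $\lambda_1>\dots>\lambda_r$.

## 4 Analyzing Generalization Through Learning Times

In this section, we first define the times at which features are due. We then compute when memorization occurs and compare the two.

### 4.1 Learning Times Without an Ansatz

We use the slow clock $\tau=\varepsilon t$. Start the heads at $\vartheta_h(0)=\bar\theta_h$ and set $\tau_0=0$. During stage $m=0,1,\dots$, each remaining head $\vartheta_h=(v,k,q)$ follows
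$$v'=k^\top G_mq,\qquad k'=vG_mq,\qquad q'=vG_mk,\qquad G_m=\operatorname{diag}(0,\dots,0,\gamma_{m+1},\dots,\gamma_r). \tag{3}$$
The stage ends at the first blow-up time $\tau_{m+1}$, and the head that blows up is removed. We set $\tau_j=\infty$ for $j>\min(H,r)$.

We call $\bar\theta$ *regular* if each stage $m<\min(H,r)$ ends in finite time with exactly one head blowing up. We also require the direction of that head to tend to $(1,e_{m+1},e_{m+1})/\sqrt3$, up to changing the signs of two of its three blocks.

**Lemma 4.1 (Regularity is generic).** *In (3), allow each $G_m$ to be any nonnegative diagonal matrix whose entry $m+1$ is positive and strictly largest. Then almost every $\bar\theta$ is regular. A regular $\bar\theta$ stays regular under small changes of these matrices, and the stage durations vary continuously. Multiplying one $G_m$ by $c>0$ divides that duration by $c$ and leaves the others unchanged.*

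The proofs of Lemmas 3.1 and 4.1 are in Appendix A. The aligned initialization $\bar\theta_i=(1,e_i,e_i)$ with $H=r$, which corresponds to the ansatz of earlier work, is regular and gives $\tau_i=1/\gamma_i$.

### 4.2 Memorization Imposes a Deadline

We treat the nuisance part of the label as an extra feature that is never due. That is, we set $w_{r+1}=1$, $x_{r+1}=\nu g$ and $\lambda_{r+1}=\nu^2$. For $i<j\le r+1$, define the *memorization rates*
$$\kappa_{ij}=\lambda_i^2\lambda_j\,\mathbb E[\omega^2w_i^2w_j^2].$$
For $i\le\min(H,r)$, let $A_i(\tau_i)=0$ and $A_i'=V_i$, where $V_i$ is the unique positive solution of
$$V_i-\frac1{\lambda_i^2V_i^2}=\frac1\alpha\sum_{j=i+1}^{r+1}\kappa_{ij}\,A_i(\tau\wedge\tau_j)^2 . \tag{4}$$
Here $V_i$ will be the squared value weight of the head that learns feature $i$. The right side will be the squared displacement of its nuisance weights.

Since $A_i'\ge\max\{\lambda_i^{-2/3},\ \kappa_{i,r+1}A_i^2/\alpha\}$, each $A_i$ blows up in finite time. The **deadline** $\tau_\dagger$ is the earliest of these blow-up times. It always exceeds $\tau_1$.

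The model that has learned $m$ features, and its test loss, are
$$M_m=\sum_{i\le m}\frac{e_ie_i^\top}{\lambda_i},\qquad \mathcal R_m=\nu^2+\sum_{m<i\le r}\bar s_i\lambda_i .$$

**Theorem 4.2 (Only features due before the deadline are learned).** *Let Assumptions 3.2 and 3.3 hold, let $\bar\theta$ be regular, and suppose $\tau_m<\tau_\dagger<\tau_{m+1}$. As $P\to\infty$, the following limits hold in probability.*

1. *If $\tau_j<\tau<\min(\tau_{j+1},\tau_\dagger)$, then $M(\tau/\varepsilon)\to M_j$ and $\mathcal R(\tau/\varepsilon)\to\mathcal R_j$.*
2. *For every fixed $\bar\tau>\tau_\dagger$, the training loss satisfies $L(\bar\tau/\varepsilon)\to0$.*
3. *For every fixed $\bar\tau>\tau_\dagger$,*
$$\min_{0\le t\le\bar\tau/\varepsilon}\mathcal R(t)\ \longrightarrow\ \mathcal R_m .$$

The proof is in Appendix B. By part 3, neither choosing the best checkpoint nor multiplying the training time by a constant recovers a missed feature.

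### 4.3 Lower Simplicity Bias Gives Lower Sample Complexity

Put $K_{i,m}=\sum_{j=m}^{r+1}\kappa_{ij}$ and $c_0=\frac13\mathrm B(\frac16,\frac32)\approx1.82$, where $\mathrm B$ is the beta function.

**Theorem 4.3 (Sample complexity is squared delay).** *Let $H\ge r$, let $\bar\theta$ be regular, and let $2\le m\le r$. There is a threshold $\alpha_m$ such that $\tau_m<\tau_\dagger$ for $\alpha>\alpha_m$, and $\tau_m>\tau_\dagger$ for $\alpha<\alpha_m$. It is nondecreasing in every gap $\tau_{i+1}-\tau_i$ and every rate $\kappa_{ij}$. Moreover,*
$$\max_{i<m}\frac{K_{i,m}\,(\tau_m-\tau_i)^2}{c_0^2\lambda_i^{2/3}}\ \le\ \alpha_m\ \le\ \max_{i<m}\frac{K_{i,i+1}\,(\tau_m-\tau_i)^2}{c_0^2\lambda_i^{2/3}} . \tag{5}$$
*The two bounds coincide for $m=2$.*

The proof is in Appendix C. In the original units $t_i=\tau_i/\varepsilon$, feature $m$ requires
$$P_m=\alpha_m\nu^2/\varepsilon^2\ \asymp\ \nu^2\,(t_m-t_1)^2$$
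prompts, with constants that depend only on the $\lambda_i$ and $\kappa_{ij}$.

> **Remark.** At fixed memorization rates, bringing the learning times closer together never raises the best test loss. It lowers that loss strictly whenever a feature crosses the deadline.

The theorem also identifies which measure of SB matters. Replacing $\bar\theta$ by $c\bar\theta$ divides every $\tau_i$ by $c$, and every $\alpha_m$ by $c^2$. The entropy of the normalized learning times, which Gangavarapu et al. use, does not change. Entropy alone therefore cannot predict the test loss. Delays have to be measured against the speed of memorization.

## 5 A Data-centric Approach to Meeting the Deadline

Upsampling changes the speeds through $\omega$ and the memorization rates through $\omega^2$. We now show that the net effect can be a large gain.

**Identifying difficult prompts.** Train a proxy with one head on the unweighted sample, and stop it on the plateau after its first drop. By Theorem 4.2, its matrix tends to $M_1$.

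As in language modeling, we score a prompt by the proxy's squared error averaged over its context tokens. At initialization and at the checkpoint, these scores tend to
$$\ell_0(w)=\nu^2+\sum_{i=1}^r\lambda_iw_i^2\qquad\text{and}\qquad \ell_1(w)=\ell_0(w)-\lambda_1w_1^2 .$$
Gangavarapu et al. select examples by their loss trajectory or by their final loss. Accordingly, we call a prompt difficult if $\ell_0-\ell_1$ is small or, alternatively, if $\ell_1$ is large.

**Amplifying difficult prompts.** Multiply the weight of each difficult prompt by $B$, normalize the weights to have mean one, and train the target. Since $w$ has a density, the actual and limiting scores fall on different sides of a threshold for a vanishing fraction of prompts. So Assumption 3.2 holds.

**Theorem 5.1 (Upsampling lowers sample complexity).** *Let $H\ge r\ge2$ and $\lambda_1>\dots>\lambda_r$. Write $\alpha_m$ and $\alpha_m^{\rm up}$ for the thresholds without and with upsampling.*

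*(a) Flat trajectories. Let $w\sim\mathcal N(0,I)$, and let $\lambda_1\to\infty$ with everything else fixed. Upsample the prompts with $\ell_0-\ell_1\le\lambda_1^{-1/3}$ by $B=\lambda_1$. For almost every $\bar\theta$,*
$$\alpha_2=\Theta(\lambda_1^{4/3}),\qquad \alpha_r^{\rm up}=O(\lambda_1^{2/3}).$$

*(b) High final loss, rare hard tasks. Let $w\sim\mathcal N(0,I)$ with probability $\pi$, and $w\sim\mathcal N(0,\operatorname{diag}(1,\pi,\dots,\pi))$ otherwise. Upsample the prompts with $\ell_1>\nu^2+1$ by $B=1/\pi$. For almost every $\bar\theta$, as $\pi\to0$,*
$$\alpha_2=\Theta(\pi^{-2}),\qquad \alpha_r^{\rm up}=O(\pi^{-1}).$$

*(c) High final loss, any spectrum. Let $w\sim\mathcal N(0,I)$ and use the aligned initialization. Upsample the prompts whose $\ell_1$ exceeds any fixed level above $\nu^2$. Then $\alpha_2^{\rm up}$ is strictly decreasing in $B$ near $B=1$.*

In (a) and (b), there is a polynomially wide range $\alpha_r^{\rm up}<\alpha<\alpha_2$. In this range, ordinary training learns one feature and then memorizes. Upsampled training, on the same prompts and from the same initialization, learns all $r$ features.

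In (a), the gain comes from slower memorization by the first head. In (b), it comes from reducing $\tau_r/\tau_1$ from order $1/\pi$ to order one. Part (c) also shows that mildly favoring *easy* prompts hurts, which matches an ablation of Gangavarapu et al.

**Example.** In (c), take $r=2$, $(\lambda_1,\lambda_2)=(3/2,1)$ and $\nu^2=0.1$. Duplicate once the prompts with $|w_2|>1$, which are the hardest 32%. Formula (5) gives $\alpha_2^{\rm up}/\alpha_2\approx0.50$, so the duplicates are worth about as much as doubling the sample. Between the two thresholds, the best test loss falls from $1.1$ to $0.1$.

## 6 Conclusion

In linear attention, a feature that arrives late can be lost to memorization by the heads that arrived early. The sample size needed to prevent this grows as the square of the delay, and upsampling guided by a small proxy can reduce it polynomially.

The results concern gradient flow in the limit of Lemma 3.1, weights that respect Assumption 3.3, and training times up to any fixed multiple of $1/\varepsilon$. After the deadline we bound the test loss only from below. Longer horizons, and the corresponding deadlines for SAM, AdamW and Muon, remain open.

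## Appendix A. The Limit Model and the Learning Times

### A.1 Proof of Lemma 3.1

Keys move in the span of the training vectors $\hat\beta_p$, and query weights move in the span of the training queries. Track the $\theta_h$ together with the inner products of the nuisance weights with these vectors. These variables satisfy a closed polynomial ODE. Its coefficients are determined by the weights $\omega_p$, the labels, the feature coordinates and two nuisance Gram matrices.

The nuisance part of $\hat\beta_p$ has expected squared norm $O(1/d+1/N)$, and its feature part tends to $\Lambda w_p$. The nuisance Gram matrix of the queries tends to $\nu^2I$. The inner products of the queries' nuisance parts with their own $w'$ and with the initial query weights tend jointly in law to $\nu g$ and $\varepsilon\nu\zeta_h$.

Let $u_{hp}$ be $\sqrt P$ times the component of query weight $h$ along the nuisance direction of prompt $p$. The limiting ODE is then (1). It is the gradient flow of a nonnegative function, so its solutions are global. Continuous dependence gives convergence.

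The nuisance weights move a bounded distance, and this displacement is asymptotically orthogonal to a fresh query. The test prediction is therefore $\beta^\top Mx+\varepsilon\nu\sum_hv_h(k_h^\top\beta)\zeta_h$, with fresh independent Gaussians $\zeta_h$. This gives (2). ∎

### A.2 Growth of an Aligned Head

**Lemma A.1.** *Let $\Gamma$ be nonnegative and diagonal, with entry $j$ positive and strictly largest. Put $z^*=(1,e_j,e_j)/\sqrt3$. There are $a_0,c,C>0$ with the following property. Suppose that $\theta=(v,k,q)$ obeys*
$$\dot\theta=\nabla_\theta\big(vk^\top\Gamma(t)q\big)+|\theta|^2E(t),$$
*with $\Gamma(t)$ diagonal. Put $b=|\theta|$ and $a=|\theta/b-z^*|$. While $a$, $|E|$ and $|\Gamma(t)-\Gamma|$ are at most $a_0$,*
$$cb^2\le\dot b\le Cb^2,\qquad \dot a\le b\,(-ca+C|E|).$$

*Proof.* Let $\Phi(\theta)=vk^\top\Gamma(t)q$ and $z=\theta/b$. By homogeneity,
$$\dot b=b^2\big(3\Phi(z)+O(|E|)\big),\qquad \dot z=b\big(\operatorname{grad}\Phi(z)+O(|E|)\big),$$
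where the gradient is taken on the unit sphere. The point $z^*$ is critical, and $3\Phi(z^*)=\Gamma_{jj}(t)/\sqrt3>0$. The spherical Hessian there has eigenvalues $-2\Gamma_{jj}(t)/\sqrt3$ and $(\pm\Gamma_{ii}(t)-\Gamma_{jj}(t))/\sqrt3$ for $i\ne j$. These are uniformly negative for small $a_0$. A Taylor expansion at $z^*$ gives both claims. ∎

### A.3 Proof of Lemma 4.1

**Step 1: One head in one stage.** Put $\varphi=\int v\,d\tau$. Then $k\pm q=e^{\pm\varphi G_m}(k\pm q)(0)$, so $|k|^2$ is a function $F(\varphi)$.

Suppose both vectors $(k\pm q)(0)$ have nonzero entry $m+1$. Then $F$ is strictly convex and grows exponentially in both directions. Also $\varphi''=F'(\varphi)/2$, and $v^2-F(\varphi)$ is conserved. Unless $v(0)^2=F(0)-\min F$, it follows that $|\varphi|\to\infty$ in finite time. Entry $m+1$ then dominates, which gives the required direction.

The exceptional initial values form a null set. The blow-up time is homogeneous of degree $-1$ in the initial value, so its level sets are null too.

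**Step 2: All stages.** Suppose the first $m$ stages are regular, and condition on the identities and initial values of the removed heads. This fixes $\tau_1,\dots,\tau_m$. The state of each remaining head at $\tau_m$ is the image of its initial value under a diffeomorphism between open sets. By Step 1 and Fubini's theorem, almost surely each remaining head would blow up in the required direction, and no two would do so at the same time. Induction proves genericity.

**Step 3: Continuity.** Shortly before a blow-up, the winning head has small $a$ and arbitrarily large $b$, while the others are bounded. By continuous dependence, this remains true for nearby matrices and initial states. Lemma A.1 with $E=0$ then gives blow-up within a further time $1/(cb)$. Since $\int b\,d\tau$ diverges at blow-up, it also gives $a\to0$. Apply this stage by stage. The scaling claim is a change of clock. ∎

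## Appendix B. Proof of Theorem 4.2

Constants $c,C$ do not depend on $P$, and $o(1)$ refers to $P\to\infty$. Differential inequalities for norms hold almost everywhere.

### B.1 Preliminary Estimates

We use three facts, each of which holds in probability.

- **(F1)** $\hat{\mathbb E}[\omega^aQ]\to\mathbb E[\omega^aQ]$ for $a=0,1,2$ and every polynomial $Q$ in $(w,x,g,\zeta)$.
- **(F2)** $\sigma\beta_{\max}^2\to0$, where $\beta_{\max}=\max_p|\beta_p|$.
- **(F3)** For each $\eta>0$ there is $\delta_\eta>0$ such that, for large $P$,
$$\sup_{|k|=1}\hat{\mathbb E}\big[\omega y^2\,\mathbf 1\{|k^\top\beta|<\delta_\eta\}\big]\le\eta/2 .$$

Fact (F1) follows from the law of large numbers, Assumption 3.2 and Cauchy–Schwarz. Fact (F2) follows from $\mathbb E|w|^4<\infty$. For (F3), bound the indicator by $(2-|k^\top\beta|/\delta)_+$ and apply the uniform law of large numbers on the sphere. The resulting expectations decrease to zero with $\delta$ because $w$ has a density, and they do so uniformly by Dini's theorem.

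Passing to almost surely convergent subsequences, we may treat these facts as deterministic.

The flow (1) commutes with changing the signs of two of $v_h$, $k_h$ and $(q_h,u_h)$. We may therefore assume that head $j$ blows up at $\tau_j$ in (3), in direction $(1,e_j,e_j)/\sqrt3$.

**The loss on features.** Write $\rho=\rho_0(M)-f$, where
$$\rho_0(M)=y-\beta^\top Mx,\qquad f=\sigma\sum_hv_h(k_h^\top\beta)u_h .$$
Put $S=\operatorname{diag}(s_i)$. By (F1), the quadratic polynomial $\hat L_0(M)=\frac12\hat{\mathbb E}[\omega\rho_0(M)^2]$ tends to
$$L_0(M)=\tfrac12\nu^2+\tfrac12\big|S^{1/2}(I-\Lambda M)\Lambda^{1/2}\big|^2 .$$
We have $-\nabla L_0(M_m)=G_m$. The Hessian $\hat{\mathcal H}$ of $\hat L_0$ tends to $\mathcal H(Z)=\Lambda S\Lambda Z\Lambda$.

In the variable $S^{1/2}\Lambda M\Lambda^{1/2}$, minimizing $L_0$ means approximating $\operatorname{diag}(\sqrt{s_i\lambda_i})$. Write this matrix as $\operatorname{diag}(T_1,T_2)$, with $T_1$ of size $m$. By Assumption 3.3 and the Eckart–Young theorem, $M_m$ is the unique minimizer of rank at most $m$.

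This minimum is nondegenerate on the manifold $\mathcal M_m$ of rank-$m$ matrices. Indeed, nearby matrices have blocks $T_1+Z_{11}$, $Z_{12}$, $Z_{21}$ and $Z_{21}(T_1+Z_{11})^{-1}Z_{12}$. The quadratic term of the loss is
$$\tfrac12\big(|Z_{11}|^2+|Z_{12}|^2+|Z_{21}|^2\big)-\langle T_2,Z_{21}T_1^{-1}Z_{12}\rangle .$$
It is positive definite because every diagonal entry of $T_2$ is below every diagonal entry of $T_1$.

Hence, for large $P$, $\hat L_0$ has a unique minimizer $\hat M_m$ of rank at most $m$. It tends to $M_m$ and is uniformly nondegenerate.

**Bounded parameters.** Put $\tilde u_h=u_h-u_h(0)$, and recall that $u_h(0)=\nu\sqrt\alpha\,\zeta_h$. While all $|\theta_h|$ and $\|\tilde u_h\|$ are bounded, (F2) gives $\|f\|^2=o(\sigma)$ and $\||\beta|f\|=o(1)$. By (F1), $\hat{\mathbb E}[\omega\rho_0(M)u_h(0)\beta]=o(1)$ uniformly over bounded $M$. Cauchy–Schwarz then gives
$$
\begin{aligned}
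G&=-\nabla\hat L_0(M)+O(\sigma),\\
\xi_h&=\hat{\mathbb E}[\omega\rho_0(M)\tilde u_h\beta]+o(1),\\
\dot u_h&=\sigma v_h\big(\omega\rho_0(M)\,k_h^\top\beta+o(1)|k_h|\big).
\end{aligned} \tag{6}
$$
The last error is measured in $\|\cdot\|$. In particular, $\|\dot u_h\|\le C\sigma|\theta_h|^2$.

### B.2 Drift of the Active Heads

In this subsection and the next, $m$ is any index with $\tau_m<\tau_\dagger$. Heads $i\le m$ are *active*. Their reference states are
$$\theta_i^*=\Big(\sqrt{V_i},\ \sqrt{V_i}\,e_i,\ \frac{e_i}{\lambda_iV_i}\Big),\qquad U_i=\frac{\omega\lambda_iw_i}{\sqrt\alpha}\sum_{j>i}A_i(\tau\wedge\tau_j)\,w_jx_j\ \in\mathbb R^P .$$
Write $\theta=(\theta_i)_{i\le m}$ and $M_A=\sum_{i\le m}v_ik_iq_i^\top$. The tracking error is
$$D=|\theta-\theta^*|+\sum_{i\le m}\|\tilde u_i-U_i\| .$$
We prove the following by induction.

**Claim $(\mathrm H_m)$.** *There are times $\hat t_m$ with $\varepsilon\hat t_m\to\tau_m$ at which $D\to0$ and, for every $h>m$, $\theta_h/\varepsilon\to\vartheta_h(\tau_m)$ and $\|\tilde u_h\|\to0$.*

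It holds for $m=0$ with $\hat t_0=0$. Assume $(\mathrm H_m)$ and use the clock $\tau=\tau_m+\varepsilon(t-\hat t_m)$. While analyzing this stage, we continue (3) and (4) past $\tau_{m+1}$ as if the stage had not ended. Fix $\tau''$ such that the reference states are finite on $[\tau_m,\tau'']$.

Let $J(\theta)$ be the derivative of $\theta\mapsto M_A$, and let $\Pi(\theta)$ be the orthogonal projector onto its kernel. Near the reference path, the values are nonzero and both the keys and the queries are linearly independent. So $M_A$ is a submersion into $\mathcal M_m$, and $\Pi$ is smooth. Define
$$n=\big(\hat L_0(M_A)-\hat L_0(\hat M_m)\big)^{1/2},\qquad I=\big|J^\top\hat{\mathcal H}(M-M_A)\big| .$$
Thus $n$ measures distance from the plateau, and $I$ measures interference from inactive heads.

**Lemma B.1.** *There are $D_0,c,C>0$ with the following property. Consider an interval $[\hat t_m,t]$ on which $\tau\le\tau''$, $D\le D_0$, and $|\theta_h|,\|\tilde u_h\|\le1$ for $h>m$. Suppose also that $\int|M-M_A|\,dt\le1$ over this interval. Then*
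$$n(t)\le e^{-c(t-\hat t_m)}n(\hat t_m)+C(\sigma+\sup I),\qquad \sup D\le C\sup I+o(1).$$

*Proof.* There is nothing to prove if $m=0$.

**Step 1: Relaxation to the plateau.** By (1),
$$\dot\theta=J^\top G+\sigma F,\qquad F_i=(k_i^\top\xi_i,\ v_i\xi_i,\ 0). \tag{7}$$
By (6), $\dot\theta=-\nabla_\theta(n^2)+O(\sigma+I)$. Nondegeneracy and the submersion property give
$$n\asymp|M_A-\hat M_m|\asymp|\nabla_\theta(n^2)| .$$
Therefore
$$\dot n\le-cn+C(\sigma+I),\qquad |\dot\theta|\le C(n+\sigma+I).$$
This proves the first bound. The interval has length $O(1/\sigma)$ and $I\le C|M-M_A|$. Integrating the same two inequalities therefore gives
$$\int(|\dot\theta|+\sigma)\,dt\le C. \tag{8}$$

**Step 2: The reference path solves the projected equation.** We have $\rho_0(M_m)=\sum_{j>m}w_jx_j$. By (F1) and sign symmetry,
$$\hat{\mathbb E}[\omega\rho_0(M_m)U_i\beta]\to\chi_ie_i,\qquad \chi_i=\alpha^{-1/2}K_{i,m+1}A_i(\tau).$$
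Put $F_i^*=\chi_i\sqrt{V_i}\,(1,e_i,0)$ and $\Pi^*=\Pi(\theta^*)$. We claim that
$$\dot\theta^*=\sigma\Pi^*F^*,\qquad \dot U_i=\sigma V_i\,\omega\rho_0(M_m)\beta_i . \tag{9}$$
The second identity follows from $A_i'=V_i$.

For the first, write $\theta_i^*=(v,ve_i,qe_i)$ with scalars $v,q$. The left side of (4) is $v^2-q^2$. Differentiating (4) in $t$ gives $v\dot v-q\dot q=\sigma\chi_iv^2$. Hence
$$\dot\theta_i^*-\sigma F_i^*=\frac{\dot q}{v^2}\,(vq,\ vq\,e_i,\ v^2e_i).$$
This is block $i$ of $J(\theta^*)^\top$ applied to a diagonal matrix with $i$th entry $\dot q/v^2$. So $\Pi^*$ annihilates $\dot\theta^*-\sigma F^*$. Since $M_A(\theta^*)=M_m$ is constant, $\Pi^*\dot\theta^*=\dot\theta^*$. This proves (9).

**Step 3: Tracking.** Put
$$Q=|\Pi^*(\theta-\theta^*)|+\sum_{i\le m}\|\tilde u_i-U_i\| .$$
We have $M_A-M_m=J(\theta^*)(\theta-\theta^*)+O(D^2)$. For small $D_0$, it follows that
$$D\le C(Q+|M_A-M_m|)\le C(Q+n)+o(1).$$
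By (7), $\Pi(\theta)\dot\theta=\sigma\Pi(\theta)F$ exactly. Also $|\Pi(\theta)-\Pi^*|\le CD$ and $|\dot\Pi^*|\le C\sigma$. By (6), both $|F-F^*|$ and $\|\dot u_i-\dot U_i\|/\sigma$ are at most $C(D+|M-M_A|)+o(1)$. With (9), these estimates give
$$\dot Q\le C(|\dot\theta|+\sigma)D+C\sigma|M-M_A|+o(\sigma).$$
Both $Q$ and $n$ start at $o(1)$. Grönwall's inequality and (8) yield $\sup Q\le C\sup n+o(1)$. Step 1 now gives the bound on $D$. ∎

### B.3 Saddle-to-Saddle Learning

**Step 1: The plateau.** Fix $\tau'\in(\tau_m,\min(\tau_{m+1},\tau_\dagger))$. Choose $R$ larger than the norm of every remaining $\vartheta_h$ on $[\tau_m,\tau']$. Run until clock time $\tau'$, stopping earlier if a hypothesis of Lemma B.1 is about to fail or an inactive head reaches norm $R\varepsilon$.

Until then, $M-M_A=O(\varepsilon^3)$, so Lemma B.1 gives $D=o(1)$. For $h>m$, (6) gives $\|\tilde u_h\|=o(1)$ and $\xi_h=o(1)$. It also gives $G=G_m+o(1)$.

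Thus $\theta_h/\varepsilon$ solves (3) up to an $o(1)$ error, and it converges uniformly to $\vartheta_h$. For large $P$, no early stop occurs.

**Step 2: The next head escapes.** Let $j=m+1$ and suppose $\tau_j<\tau_\dagger$. Take $\tau''$ slightly larger than $\tau_j$. Define $a$, $b$ and $z^*$ for head $j$ as in Lemma A.1, with $\Gamma=G_m$. Fix a small $\delta>0$, decrease $D_0$ if necessary, and let $\iota>0$ be arbitrarily small.

Choose $\tau'\in(\tau_j-\iota,\tau_j)$ at which $\vartheta_j$ has norm above $1/\iota$ and direction within $\iota$ of $z^*$. By Step 1, $b>\varepsilon/\iota$ and $a<\iota$ at that time for large $P$.

Continue until $b=\delta$. Stop earlier if a hypothesis of Lemma A.1 or B.1 is about to fail, or if $|\theta_h/\varepsilon-\vartheta_h(\tau_j)|=1$ for some $h>j$. Until then,
$$M-M_A=b^3\big(3^{-3/2}e_je_j^\top+O(a)\big)+O(\varepsilon^3).$$
The matrix $\mathcal H(e_je_j^\top)=s_j\lambda_j^3e_je_j^\top$ is diagonal and is annihilated by $J(\theta^*)^\top$. This has two consequences. First,
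$$I\le C\delta^3(a+D)+o(1).$$
Second, Lemma A.1 applies with
$$\Gamma(t)=G_m-3^{-3/2}b^3s_j\lambda_j^3e_je_j^\top,\qquad |E|\le C(D+\delta^3a+\iota)+o(1).$$
The term $\iota$ accounts for $\sigma|\xi_j|/b$.

Since $\dot b\asymp b^2$, this phase lasts at most $C\iota/\varepsilon$. Over it, $\int b^2\,dt\le C\delta$ and $\int b^3\,dt\le C\delta^2$. So every inactive $\tilde u_h$ remains $o(1)$, and heads $h>j$ move by $O(\iota\varepsilon)$. With $\sup a$ taken over this phase, the two lemmas give
$$\sup D\le C\delta^3(\sup a+\sup D)+o(1),\qquad \sup a\le C(\iota+\sup D+\delta^3\sup a)+o(1).$$
The constants do not depend on $\delta$ or $\iota$. For small fixed $\delta$, we conclude that $\sup a+\sup D\le C\iota+o(1)$. Hence no early stop occurs.

The first time $t_\delta$ at which $b=\delta$ does not depend on $\iota$. Letting $\iota\to0$ shows that $\varepsilon t_\delta\to\tau_j$. It also shows that, at $t_\delta$, we have $D\to0$, $\theta_j\to\delta z^*$, and $\theta_h/\varepsilon\to\vartheta_h(\tau_j)$ for $h>j$.

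**Step 3: The drop.** By (6), on $[t_\delta,t_\delta+T]$ with $T$ fixed, the first $j$ heads converge to a gradient flow of $L_0$. Along this flow the first $m$ heads are stationary. Head $j$ equals $v\,(1,e_j,e_j)$, where
$$\dot v=\gamma_jv^2(1-\lambda_jv^3).$$
So it tends to $\lambda_j^{-1/3}(1,e_j,e_j)=\theta_j^*(\tau_j)$.

On the same interval, each $u_h$ moves by $O(\sigma)$ and heads $h>j$ move by $O(\varepsilon^2)$. Letting $T$ grow slowly enough with $P$ proves $(\mathrm H_{m+1})$.

This completes the induction. Step 1 and (2) now give part 1 of the theorem.

### B.4 Memorization

Now let $\tau_m<\tau_\dagger<\tau_{m+1}$, and fix $\bar\tau>\tau_\dagger$ and $\eta>0$. Let $t'$ correspond to a clock time $\tau'\in(\tau_m,\tau_\dagger)$. Define
$$Y=\big(\hat L_0(\hat M_m)-L\big)/\sigma ,$$
which is nondecreasing. We show that $Y$ would blow up almost immediately after $t'$ if $L$ stayed above $\eta$.

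**Step 1: $Y$ is large near the deadline.** Expanding the loss gives
$$L=\hat L_0(M)-\hat{\mathbb E}[\omega\rho_0(M)f]+\tfrac12\hat{\mathbb E}[\omega f^2]. \tag{10}$$
At $t'$, Lemma B.1 gives $n=O(\sigma)$, so $\hat L_0(M)-\hat L_0(\hat M_m)=O(\sigma^2)$. The last term of (10) is $o(\sigma)$. Since $D\to0$,
$$Y(t')\to\sum_{i\le m}V_i(\tau')\chi_i(\tau').$$
This limit tends to infinity as $\tau'\uparrow\tau_\dagger$.

**Step 2: Inactive heads need training loss to grow.** Choose $R$ such that $|\vartheta_h|<R-1$ on $[0,\tau_\dagger]$ for all $h>m$. At all times, Cauchy–Schwarz gives
$$|G|\le C\sqrt L,\qquad |\xi_h|\le C\sqrt L\,\big(1+\beta_{\max}\|\tilde u_h\|\big),\qquad \|\dot u_h\|\le C\sigma\beta_{\max}|\theta_h|^2 .$$
While $|\theta_h|\le R\varepsilon$ and $t\le\bar\tau/\varepsilon$, fact (F2) gives $\beta_{\max}\|\tilde u_h\|=o(1)$. Hence $|\dot\theta_h|\le C\varepsilon^2\sqrt L$. All heads $h>m$ therefore stay below $R\varepsilon$ as long as $t\le\bar\tau/\varepsilon$ and
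$$\varepsilon\int_{t'}^t\sqrt L\,dt\le c_1 . \tag{11}$$
Here $c_1>0$ depends on neither $\eta$ nor $\tau'$.

**Step 3: A lower bound on the gradient.** In Steps 3 and 4, constants may depend on $\eta$ but not on $\tau'$. Let $\Theta$ collect all $\theta_h$ and $u_h$, and put $X^2=\|\Theta\|^2=\sum_h(|\theta_h|^2+\|u_h\|^2)$.

By (1), the quantities $v_h^2-|k_h|^2$ and $v_h^2-|q_h|^2-\|u_h\|^2$ are conserved, and they are bounded. So there is $X_0$ such that, whenever $X\ge X_0$, some head $h$ has $|v_h|,|k_h|\ge cX$.

Suppose $X\ge X_0$ and $L\ge\eta$. The prediction is homogeneous of degree three, so
$$2L=\hat{\mathbb E}[\omega\rho y]-\tfrac13\langle\Theta,\dot\Theta\rangle .$$
Split the average according to whether $|k_h^\top\beta|<\delta_\eta|k_h|$. By (F3), the prompts where this holds contribute at most $\sqrt{2L}\sqrt{\eta/2}\le L$. On the others, (1) gives $|\omega\rho|\le C|\dot u_h|/(\sigma X^2)$. Consequently,
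$$\eta\le L\le C\,\|\dot\Theta\|\Big(X+\frac1{\sigma X^2}\Big).$$
When $\sigma X^3\ge1$, this implies $-\dot L=\|\dot\Theta\|^2\ge c|\dot X|/X$. The total decrease of $L$ is bounded, so $\sigma X^3\le C$ until $L$ reaches $\eta$. Substituting this back gives
$$\|\dot\Theta\|\ge c\,\sigma X^2\qquad\text{whenever }X\ge X_0\text{ and }L\ge\eta. \tag{12}$$

**Step 4: Collapse of the training loss.** Consider times $t\in[t',\bar\tau/\varepsilon]$ at which $L\ge\eta$ and (11) holds. By (10),
$$L\ge\hat L_0(M)-C\sigma X^3(1+|M|).$$
Since $\hat L_0$ grows quadratically and $\sigma X^3\le C$, the matrix $M$ is bounded. By Step 2, it is within $O(\varepsilon^3)$ of a matrix of rank at most $m$. Hence $\hat L_0(M)\ge\hat L_0(\hat M_m)-C\varepsilon^3$, and
$$Y\le CX^3+1 .$$
For $\tau'$ close to $\tau_\dagger$, Step 1 thus forces $X\ge X_0$ and $X^3\ge cY$. By (12),
$$\dot Y=\|\dot\Theta\|^2/\sigma\ge c\,\sigma Y^{4/3}.$$
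This can hold for a time of at most $3/(c\sigma Y(t')^{1/3})$. On the slow clock, that duration tends to zero as $\tau'\uparrow\tau_\dagger$.

**Step 5: Conclusion.** Take any $\eta$ with $\bar\tau\sqrt\eta<c_1/2$, and then take $\tau'$ close enough to $\tau_\dagger$. By Step 4, $L$ reaches $\eta$ before time $\bar\tau/\varepsilon$, having used less than half of the budget in (11). The other half suffices until time $\bar\tau/\varepsilon$. Since $\eta$ can be arbitrarily small, part 2 follows.

We have also shown that heads $h>m$ are $O(\varepsilon)$ throughout $[0,\bar\tau/\varepsilon]$. So $M$ is always within $O(\varepsilon^3)$ of a matrix of rank at most $m$. By (2), Assumption 3.3 and the Eckart–Young theorem, $\mathcal R\ge\mathcal R_m-o(1)$ uniformly on this interval. By part 1, the value $\mathcal R_m$ is attained in the limit. This proves part 3. ∎

## Appendix C. Proofs of the Sample Complexity Results

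### C.1 Proof of Theorem 4.3

**Step 1: Monotonicity.** The left side of (4) is increasing in $V_i$. Between consecutive learning times, (4) is therefore a scalar autonomous ODE for $A_i$ with positive velocity. That velocity is nondecreasing in $A_i$, in its values at earlier learning times, in each $\kappa_{ij}$, and in $1/\alpha$.

Set $A_i=\infty$ from its blow-up time onward. Comparing solutions stage by stage shows that $A_i(\tau_m)$ is nondecreasing in the gaps, the rates and $1/\alpha$. Moreover, $\tau_m<\tau_\dagger$ exactly when $A_i(\tau_m)<\infty$ for every $i<m$.

The blow-up time is strictly increasing in $\alpha$. Indeed, within the final stage the remaining time is $\int_{A_i}^\infty dA/V_i$, and $V_i$ is strictly decreasing in $\alpha$. This gives the threshold $\alpha_m$ and its monotonicity.

**Step 2: The bounds.** Replace the right side of (4) by $KA_i^2/\alpha$ for a constant $K$. Substitute $V_i=\lambda_i^{-2/3}V$ and integrate by parts. The solution blows up after a time
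$$\int_0^\infty\frac{dA}{V_i}=\lambda_i^{1/3}\sqrt{\frac\alpha K}\int_1^\infty\frac{\sqrt{V-V^{-2}}}{V^2}\,dV=c_0\,\lambda_i^{1/3}\sqrt{\frac\alpha K}.$$
The last integral is evaluated by substituting $z=V^{-3}$.

On $[\tau_i,\tau_m]$, the sum in (4) lies between $K_{i,m}A_i^2$ and $K_{i,i+1}A_i^2$. Comparison with these two equations gives (5). ∎

### C.2 Proof of Theorem 5.1

Let $\mathcal A$ be the event that a prompt is difficult. Then
$$\omega=\frac{1+(B-1)\mathbf 1_{\mathcal A}}Z,\qquad Z=1+(B-1)\Pr(\mathcal A).$$

**Part (a).** Here $\mathcal A=\{|w_1|\le\delta\}$ with $\delta=\lambda_1^{-2/3}$, and $Z\asymp B\delta=\lambda_1^{1/3}$. We have $s_j=1$ for $j\ge2$, and
$$s_1\asymp\frac{1+B\delta^3}Z\asymp\lambda_1^{-1/3},\qquad \mathbb E[\omega^2w_1^2]\asymp\frac{1+B^2\delta^3}{Z^2}\asymp\lambda_1^{-2/3},\qquad \mathbb E\omega^2\asymp\lambda_1^{2/3}.$$
Since $s_1\lambda_1\to\infty$, Assumption 3.3 holds for large $\lambda_1$.

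With or without upsampling, $G_0/\gamma_1\to e_1e_1^\top$, while $G_1,\dots,G_{r-1}$ are fixed. By Lemma 4.1, for almost every $\bar\theta$, each delay $\tau_m-\tau_i$ with $1\le i<m\le r$ has a finite positive limit.

Without upsampling, $K_{1,2}\asymp\lambda_1^2$, so (5) gives $\alpha_2\asymp\lambda_1^{4/3}$. With upsampling, the estimates above give $K_{i,i+1}/\lambda_i^{2/3}\asymp\lambda_1^{2/3}$ for every $i$. Hence $\alpha_r^{\rm up}=O(\lambda_1^{2/3})$.

**An exchange inequality.** Suppose $w\sim\mathcal N(0,I)$ and $\mathcal A=\{\ell_1>c\}$. For $2\le i<j\le r$, swapping $w_i$ and $w_j$ lowers $\ell_1$ by $(\lambda_i-\lambda_j)(w_i^2-w_j^2)$ and preserves the law of $w$. Averaging over the swap gives
$$\mathbb E[w_i^2\mathbf 1_{\mathcal A}]\ge\mathbb E[w_j^2\mathbf 1_{\mathcal A}]. \tag{13}$$

**Part (b).** Without upsampling, $s_1=1$ and $s_j=\pi(2-\pi)$ for $j\ge2$. So $G_0\to\lambda_1^2e_1e_1^\top$, and $G_m/\pi$ converges for $m\ge1$. Lemma 4.1 gives $\tau_1\asymp1$ and $\tau_m-\tau_1\asymp1/\pi$ for $2\le m\le r$. Since $K_{1,2}\to\lambda_1^2\nu^2$, (5) gives $\alpha_2\asymp\pi^{-2}$.

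Now upsample. Under the low-variance component of the mixture, $\mathcal A$ has probability $O(e^{-c/\pi})$. Let $p_0=\Pr(\mathcal A)$ and $\mu_j=\mathbb E[w_j^2\mathbf 1_{\mathcal A}]\in(0,1)$, both computed under $\mathcal N(0,I)$. Then
$$Z\to1+p_0,\qquad s_1=1,\qquad s_j\to\frac{\mu_j}{1+p_0}\quad(j\ge2).$$
By (13), the limits of $s_1,\dots,s_r$ are nonincreasing. So Assumption 3.3 holds for small $\pi$, and by Lemma 4.1 the learning times have finite positive limits. Finally, $\kappa_{ij}=O(1+B^2\pi)=O(1/\pi)$. Formula (5) gives $\alpha_r^{\rm up}=O(1/\pi)$.

**Part (c).** Assumption 3.3 holds near $B=1$. The weight is independent of $w_1$, so $s_1=1$ and (5) becomes
$$\alpha_2^{\rm up}=\frac{\lambda_1^{4/3}}{c_0^2}\,\mathbb E[\omega^2\ell_1]\left(\frac1{s_2\lambda_2^2}-\frac1{\lambda_1^2}\right)^2 .$$
Put $\psi_j=\operatorname{Cov}(\mathbf 1_{\mathcal A},w_j^2)$. By (13), $\psi_2\ge\psi_j$ for $2\le j\le r$. Also $\sum_{j=2}^r\lambda_j\psi_j=\operatorname{Cov}(\mathbf 1_{\mathcal A},\ell_1)>0$, so $\psi_2>0$. Therefore
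$$\frac12\,\frac{d\log\alpha_2^{\rm up}}{dB}\bigg|_{B=1}=\frac{\sum_{j=2}^r\lambda_j\psi_j}{\nu^2+\sum_{j=2}^r\lambda_j}-\frac{\psi_2}{1-\lambda_2^2/\lambda_1^2}<0 .$$
The derivative is continuous in $B$, which proves the claim. ∎
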